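# Relative-Error Gaussian Mixture Filtering with Linear-Gaussian Dynamics: Near-Linear Size on the Line, Exponential Worst Case in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Under linear-Gaussian dynamics and likelihoods that are mixtures of $m$ Gaussians, the belief after $T$ steps has up to $m^T$ terms. We ask how many Gaussians are needed to approximate it in relative error at every point. For a scalar state, we give a recursive resampling rule that guarantees error $\epsilon$ and, with probability $1-\delta$, keeps $O(mT\log(mT/(\epsilon\delta)))$ terms, whatever the weights, means and variances. For small $\epsilon$ and $T\ge12\log(1/\epsilon)$, some scalar models require $\Omega(mT\log(1/\epsilon))$ terms. For fixed $\delta$, the two bounds match when also $\epsilon\le1/(mT)$. In the plane, for each horizon and each approximation factor, we construct a random walk model that requires $2^{\Omega(T)}$ terms. In three dimensions, one fixed model requires $2^{\lfloor T/3\rfloor}$ terms for every horizon and every finite factor. The lower bounds allow arbitrary means, covariances and signed coefficients.

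## 1 Introduction

Gaussian mixtures are a convenient representation of beliefs, because both steps of the Bayes filter can be carried out on them exactly. However, each observation multiplies the number of terms, so a practical filter must keep discarding most of them.

Su, Lee and Zhang (2020) discard terms by sampling after each multiplication. They aim for an approximation within a factor $1\pm\epsilon$ of the belief at every state. This criterion is attractive because later updates preserve it, however surprising the observations are. Up to logarithms, their stated sample size is $(T^2/\epsilon^2)(M/B)D$. Here $D$ is the co-VC-dimension, which is $O(d)$ for Gaussians in $\mathbb R^d$, $M$ bounds the estimated functions from above, and $B$ bounds their integrals from below.

In this paper, we study how far such a guarantee can be improved by any method that outputs a sum of Gaussians. We take one linear-Gaussian transition and a likelihood with at most $m$ terms at each step. The answer changes abruptly with the dimension.

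- **On the line**, $O(mT\log(mT/\epsilon))$ terms suffice, with no bound on the model parameters (Theorem 1). For small $\epsilon$ and $T\ge12\log(1/\epsilon)$, the worst case needs $\Omega(mT\log(1/\epsilon))$ terms (Theorem 2).
- **In the plane**, a random walk with $m=2$ can need $2^{\lfloor(T-1)/2\rfloor}$ terms. The likelihoods depend on $T$ and on the permitted factor (Theorem 3).
- **In three dimensions**, a fixed random walk with periodic, centered likelihoods and $m=2$ needs $2^{\lfloor T/3\rfloor}$ terms for any finite factor (Theorem 4).

In the last two examples, the lower bound equals the size of the exact belief, so not even one term can be saved. Section 5 shows that Theorem 4 also forces a stronger hypothesis in the guarantee of Su et al.

## 2 Background

A *term* is a function $\exp(-\frac12x^\top Px+v\cdot x+c)$ on $\mathbb R^d$ with precision $P\succ0$. It is *centered* if $v=0$. A *mixture* is a finite sum of terms, and a *signed sum* is a real linear combination of terms. Logarithms are natural unless a base is shown.

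The initial belief $bel_0$ is one term, and each likelihood $h_t(x)=p(z_t\mid x)$ is a mixture of at most $m$ terms. The observations are fixed throughout. The unnormalized belief is

$$bel_t(x)=h_t(x)\int\mathcal N(x;A_tx'+b_t,Q_t)\,bel_{t-1}(x')\,dx',\qquad Q_t\succ0.$$

The integration is the *prediction* and the multiplication is the *correction*. A *random walk* has $A_t=Q_t=I$ and $b_t=0$. Up to a constant factor, every mixture is the likelihood of an observation with additive mixture noise.

Expanding the products gives $bel_t=\sum_\sigma f_\sigma$, where the word $\sigma$ selects one term of each likelihood. We call $p_\sigma=f_\sigma/bel_t$ the *share* of $\sigma$. A function $g$ has *relative error* $\epsilon$ if $|g-bel_t|\le\epsilon\,bel_t$ everywhere. The normalized functions then agree within a factor $(1+\epsilon)/(1-\epsilon)$.

### 2.1 Related Works

Gaussian sum filters go back to Alspach and Sorenson (1972), and are usually combined with merging rules such as that of Runnalls (2007). The closest work to ours is Su et al. (2020), which extends the discrete sampling analysis of Wrigley, Lee and Ye (2017). Cantelobre et al. (2024) obtain total variation guarantees uniformly in time, on bounded domains and under smoothness and mixing assumptions. Lerner and Parr (2001) prove that approximate inference in conditional linear-Gaussian networks is NP-hard. Our lower bounds concern representation size and are unconditional.

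Ma, Wu and Yang (2024) bound the best finite approximation of Gaussian location mixtures in $f$-divergences. Darrow (2026) finds sharp absolute-error rates for signed sums of Gaussians on the line, using quadrature and zero counts among other tools. Theorem 2 uses these two ingredients as well, through the trapezoidal exponential sums of Beylkin and Monzón (2010) and the zero bound of Kalai, Moitra and Valiant (2010).

There is a parallel in optimization. Del Pia and Khajavirad (2026) show that box-constrained quadratic programs on trees have value functions with linearly many pieces, while treewidth two is hard. A belief is a sum, so we must also control the exponentially many terms that are never largest. We do this with total positivity (Karlin, 1968).

Our resampling step combines moment matching (Ghosal and van der Vaart, 2001), recombination (Litterer and Lyons, 2012) and balanced sampling (Deville and Tillé, 2004). Theorem 4 places a horseshoe (Smale, 1967) inside a switched Riccati recursion. Zhang, Hu and Abate (2009) study the value functions generated by such recursions.

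## 3 Theoretical Analysis: The Line

Throughout this section, $d=1$, $m\ge2$, $T\ge1$ and $n=(m-1)T$. We will cut the line into $O(n)$ intervals, on each of which nearly all of the belief comes from terms of similar shape.

**Definition 1 (Tame interval).** Let $g=\sum_if_i$ be a mixture. A closed interval $I$ of positive, possibly infinite, length is *$(\lambda,\zeta)$-tame* for $g$ if the indices split into sets $\mathcal G$ and $\mathcal B$ such that:

1. for $i,j\in\mathcal G$, the oscillation of $\log(f_i/f_j)$ on $I$ is at most $\lambda$;
2. $\sum_{i\in\mathcal B}\sup_I(f_i/g)\le\zeta$.

### 3.1 Structure of the Belief

We begin with a classical consequence of total positivity.

**Lemma 1.** *Let $\phi(x,y)=\mathcal N(x;Ay+b,Q)$ with $A\ge0$, and write $\bar F(x)=\int\phi(x,y)F(y)\,dy$. Let $F,H$ be integrable, with $H>0$. If $F/H$ is monotone, then $\bar F/\bar H$ is monotone in the same direction.*

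*Proof.* For $x<x'$, the difference $\bar F(x')\bar H(x)-\bar F(x)\bar H(x')$ equals

$$\iint_{y<y'}\big[\phi(x,y)\phi(x',y')-\phi(x,y')\phi(x',y)\big]\big[F(y')H(y)-F(y)H(y')\big]\,dy\,dy'.$$

The two products in the first bracket have ratio $\exp(A(x'-x)(y'-y)/Q)\ge1$. The second bracket has the sign given by the monotonicity of $F/H$. ∎

The logarithm of a share can vary without bound. The next lemma enlarges the shares slightly, so that two bounded monotone functions control all of them at once.

**Lemma 2.** *Let $0<\eta<1$, $L=\log(1+1/\eta)$ and $n_t=(m-1)t$. For the shares of $bel_t$, there are continuous functions $q_\sigma\ge p_\sigma$ and continuous nondecreasing functions $s^+,s^-:\mathbb R\to[0,2n_tL]$ such that:*

- *$\sum_\sigma q_\sigma\le(1+2\eta)^{n_t}$;*
- *every $q_\sigma e^{-s^+}$ is nonincreasing, and every $q_\sigma e^{s^-}$ is nondecreasing.*

*Proof.* At $t=0$, take $q=1$ and $s^\pm=0$. Suppose that the claim holds at time $t-1$.

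*Prediction.* We may assume $A_t\ge0$. Otherwise, reflect the old state and replace $s^\pm(y)$ by $2n_{t-1}L-s^\mp(-y)$. For bounded $\psi$, define

$$\mathbb E_x\psi=\frac{\int\phi(x,y)\psi(y)\,bel_{t-1}(y)\,dy}{\int\phi(x,y)\,bel_{t-1}(y)\,dy}.$$

The predicted shares are $\mathbb E_xp_\sigma$. Put

$$\bar q_\sigma(x)=\mathbb E_xq_\sigma,\qquad\bar s^+(x)=\log\mathbb E_xe^{s^+},\qquad\bar s^-(x)=-\log\mathbb E_xe^{-s^-}.$$

These functions are continuous. Averaging preserves the domination of the shares, the bound on the sum, and the bounds on $s^\pm$. Lemma 1 with $(F,H)=(e^{\pm s^\pm}bel_{t-1},\,bel_{t-1})$ shows that $\bar s^\pm$ are nondecreasing. With $(F,H)=(q_\sigma bel_{t-1},\,e^{\pm s^\pm}bel_{t-1})$, it gives the two monotonicity properties of $\bar q_\sigma$. Prediction therefore weakens none of the bounds.

*Correction.* Write $h_t=\sum_jg_j$, with the terms in order of nondecreasing precision, and set $\theta_j=g_j/(g_1+\dots+g_j)$. For $j\ge2$, the function

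$$1/\theta_j-1=\sum_{i<j}g_i/g_j$$

is a sum of exponentials of convex polynomials, and so is convex. Hence $\theta_j$ first rises and then falls, where either phase may be absent. Moreover,

$$g_j/h_t=\theta_j\prod_{i>j}(1-\theta_i),\qquad\theta_1=1.\tag{1}$$

Define $\pi_j$ by adding $\eta$ to every factor in (1) other than $\theta_1$. Induction on the number of terms gives $\sum_j\pi_j\le(1+2\eta)^{m-1}$.

Consider the at most $2(m-1)$ functions $\log(\theta_i+\eta)$ and $\log(1-\theta_i+\eta)$ with $i\ge2$. Each has total rise at most $L$ and total fall at most $L$. Let $r^+(x)$ be the sum of their rises on $(-\infty,x]$, and let $r^-(x)$ be the sum of their falls. Then $\pi_je^{-r^+}$ is nonincreasing and $\pi_je^{r^-}$ is nondecreasing. The functions $q_{\sigma j}=\bar q_\sigma\pi_j$ and $\bar s^\pm+r^\pm$ complete the induction. ∎

**Lemma 3.** *Let $0<\eta\le1/(2n)$ and $t\le T$. The line is a union of at most $16n$ intervals that are $(6\log(1/\eta),\,24n\sqrt\eta)$-tame for $bel_t$.*

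*Proof.* Put $\ell=\log(1/\eta)$. Since $\eta\le1/2$, we have $L\le2\ell$, so $s^++s^-$ takes values in $[0,8n\ell]$. Cut the line into at most $16n$ intervals, on each of which it increases by at most $\ell/2$. On such an interval $I$, Lemma 2 gives

$$q_\sigma(x)\le\eta^{-1/2}q_\sigma(x')\quad(x,x'\in I),\qquad\sum_\sigma(q_\sigma-p_\sigma)\le e^{2n\eta}-1\le4n\eta.\tag{2}$$

Suppose first that $I$ is bounded, and consider its endpoints and midpoint. Put $\sigma$ in $\mathcal B$ if $p_\sigma<q_\sigma/2$ at one of these three points, and in $\mathcal G$ otherwise. At a point where this inequality holds, $q_\sigma<2(q_\sigma-p_\sigma)$. Hence (2) yields

$$\sum_{\sigma\in\mathcal B}\sup_Ip_\sigma\le3\cdot\eta^{-1/2}\cdot8n\eta=24n\sqrt\eta.$$

For $\sigma\in\mathcal G$, the three values of $\log p_\sigma$ differ by at most $\ell/2+\log2\le3\ell/2$. Parametrize $I$ affinely by $z\in[-1,1]$. For $\sigma,\tau\in\mathcal G$, the function $\log(p_\sigma/p_\tau)=\log(f_\sigma/f_\tau)$ is a polynomial $a_0+a_1z+a_2z^2$. Its three values give $|a_1|+|a_2|=\max|a_2\pm a_1|\le3\ell$, so its oscillation is at most $6\ell$.

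If $I$ is unbounded, exhaust it by bounded subintervals. One of the finitely many possible splits occurs infinitely often, and that split works on all of $I$. ∎

### 3.2 Unbiased Resampling

**Lemma 4.** *Let $0<\zeta<1$, and suppose that $N$ intervals, each $(\lambda,\zeta/2)$-tame for $g=\sum_if_i$, cover the line. Put $r=\lceil\log_2(4e^{5\lambda}/\zeta)\rceil$. There is a random vector $w\ge0$, with finitely many outcomes and $\mathbb Ew_i=1$, such that every outcome has at most $N(r+2)$ nonzero entries and satisfies $|\sum_iw_if_i-g|\le\zeta g$.*

*Proof.* Parametrize a bounded interval $I$ of the cover by $z\in[-1,1]$. The set $\mathcal G$ is nonempty, since $\zeta/2<1$. Fix $k\in\mathcal G$, and for $i\in\mathcal G$ write

$$f_i(z)=f_i(0)\,\frac{f_k(z)}{f_k(0)}\,e^{D_i(z)}.$$

Here $D_i(z)=a_1z+a_2z^2$ with $|a_1|+|a_2|\le\lambda$. Thus $|D_i|\le\lambda$ on $[-1,1]$, and $|D_i|\le4\lambda$ on the complex disc $|z|\le2$. Write $e^{D_i(z)}=\sum_lc_{il}z^l$. By Cauchy's estimate, the remainder after degree $r$ is at most $e^{4\lambda}2^{-r}$ on $[-1,1]$.

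Impose the $r+2$ equations

$$\sum_{i\in\mathcal G}(w_i-1)f_i(0)c_{il}=0\quad(0\le l\le r),\qquad\sum_{i\in\mathcal B}(w_i-1)\sup_I\frac{f_i}{g}=0.\tag{3}$$

Since $c_{i0}=1$, every solution $w\ge0$ satisfies

$$\Big|\sum_{\mathcal G}(w_i-1)f_i(z)\Big|\le2e^{4\lambda}2^{-r}\,\frac{f_k(z)}{f_k(0)}\sum_{\mathcal G}f_i(0)\le2e^{5\lambda}2^{-r}g(z)\le\frac\zeta2g(z).$$

Both $\sum_{\mathcal B}w_if_i$ and $\sum_{\mathcal B}f_i$ lie in $[0,\zeta g/2]$ on $I$, so the total error there is at most $\zeta g$. On an unbounded interval, a polynomial of bounded oscillation is constant. The same argument then applies with $D_i=0$ and any base point.

Now impose (3) for all $N$ intervals. The nonnegative solutions form a polytope, since the equation with $l=0$ and the last equation bound every coordinate. This polytope contains the all-ones vector, and each vertex has at most $N(r+2)$ nonzero entries. Write the all-ones vector as a convex combination of vertices, and draw $w$ with the corresponding probabilities. ∎

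Given $\epsilon,\delta\in(0,1/2]$, set

$$\zeta=\frac{\epsilon}{2T},\qquad\sqrt\eta=\frac{\delta\zeta}{1536\,n^2T},\qquad\lambda=6\log(1/\eta).$$

> **Algorithm 1: One step of the filter**
>
> 1. Apply the exact prediction and correction to the stored mixture, obtaining $g$.
> 2. If at most $16n$ intervals that are $(\lambda,\zeta/2)$-tame for $g$ cover the line, resample $g$ by Lemma 4 and store the result.
> 3. Otherwise, store $g$.

The cover, the splits and the convex combination are chosen by any fixed rule. The algorithm starts from $bel_0$ and remembers the past only through its stored mixture.

**Theorem 1.** *For every scalar model of Section 2, Algorithm 1 has relative error $\epsilon$ at all times $t\le T$. With probability at least $1-\delta$, every stored mixture has*

$$O\Big(mT\log\frac{mT}{\epsilon\delta}\Big)$$

*terms. The implied constant is absolute.*

*Proof.* Exact updates preserve pointwise inequalities. The ratio of the approximation to the belief therefore stays in $[(1-\zeta)^T,(1+\zeta)^T]\subseteq[1-\epsilon,1+\epsilon]$.

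At time $t$, line 1 produces $g=\sum_\sigma W_\sigma f_\sigma\ge bel_t/2$. Every earlier step was conditionally unbiased, so $\mathbb EW_\sigma=1$. Take the intervals and splits that Lemma 3 gives for the exact belief. These are not random, so

$$Z_t=\sum_I\sum_{\sigma\in\mathcal B(I)}W_\sigma\sup_Ip_\sigma\qquad\text{satisfies}\qquad\mathbb EZ_t\le384n^2\sqrt\eta=\frac{\delta\zeta}{4T}.$$

By Markov's inequality and a union bound, $Z_t\le\zeta/4$ for all $t\le T$ with probability at least $1-\delta$. On this event, the same intervals are $(\lambda,\zeta/2)$-tame for $g$. Indeed, reweighting or deleting terms preserves condition 1, and the sum in condition 2 is at most $2Z_t$. Line 2 then applies at every step, and leaves $O(n(\lambda+\log(1/\zeta)))$ terms. ∎

For fixed $\epsilon$, the logarithm can be removed from the size of the best representation.

**Proposition 1.** *For every scalar model and $0<\epsilon<1$, some mixture of at most $2\lceil4n/\epsilon\rceil$ terms approximates $bel_T$ with relative error $\epsilon$.*

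*Proof.* Let $V$ be the sum of the total variations of the shares. Prediction does not increase $V$: by Lemma 1, it maps the rising and falling parts of a share to monotone functions with no larger range. By (1) and the product rule, correction adds at most $2\sum_{i\ge2}\int|\theta_i'|\le4(m-1)$. Hence $V\le4n$ at time $T$.

Cut the line into at most $\lceil4n/\epsilon\rceil$ intervals with $\sum_\sigma(\sup_Ip_\sigma-\inf_Ip_\sigma)\le\epsilon$. On each, require $\sum_\sigma w_\sigma\sup_Ip_\sigma$ and $\sum_\sigma w_\sigma\inf_Ip_\sigma$ to keep their values at $w=\mathbf 1$. Both values lie in $[1-\epsilon,1+\epsilon]$. Any vertex of the polytope of nonnegative solutions gives the mixture. ∎

### 3.3 Lower Bound

Kalai, Moitra and Valiant (2010) prove that a nontrivial linear combination of $k$ univariate Gaussian densities with distinct variances has at most $2(k-1)$ real zeros. We use the following consequence.

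**Lemma 5.** *Let $F$ be a real linear combination of $k$ exponentials of polynomials of degree at most two. If $F$ takes nonzero values of alternating sign at $N+1$ increasing points, then $N\le2(k-1)$.*

*Proof.* Multiply by $e^{-Cx^2}$ with $C$ large, so that each summand is a multiple of a Gaussian density. Perturb the variances to make them distinct, keeping the signs at the given points, and apply the cited bound. ∎

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $m\ge2$ and $T\ge12\log(1/\epsilon)$. For some scalar random walk with $m$ centered terms in each likelihood, every signed sum of $K$ terms that approximates $bel_T$ with relative error $\epsilon$ has*

$$K\ge\frac{(m-1)T\log(1/\epsilon)}{60}-3.$$

*Proof.* We make the product of the likelihoods follow a power law across nearly $n$ dyadic scales, and compare it with an oscillating quadrature formula. All implied constants are absolute.

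*The power law.* For $1\le t\le T$ and $1\le l<m$, put $a_{t,l}=2^{-t-(l-1)T}$. These numbers enumerate $2^{-1},\dots,2^{-n}$. For $y\ge0$, define

$$H_t(y)=2^{1-m}+\sum_{l<m}2^{-l}e^{-a_{t,l}y},\qquad F_t(y)=\prod_{l<m}\frac{1+e^{-a_{t,l}y}}2.$$

Expand $F_t$ according to the first factor in which the exponential is selected. The result is $H_t$ with its $l$-th summand multiplied by

$$\prod_{l'>l}\frac{1+e^{-a_{t,l'}y}}2\in[1-2^{-T}a_{t,l}y,\;1].$$

Hence

$$0\le H_t-F_t\le2^{-T}\sum_l2^{-l}a_{t,l}y\,e^{-a_{t,l}y}.\tag{4}$$

Let $k$ be the first $l$ with $a_{t,l}y\le1$, or $k=m$ if there is none. Then $H_t\ge2^{-k}/e$. The summands in (4) with $l\ge k$ total at most $2^{1-k}$. For $l=k-j$ with $j\ge1$, we have $a_{t,l}y\ge2^{j-1}$, so that summand is at most $2^{-k}2^{2j-1}e^{-2^{j-1}}$. This is summable in $j$, and therefore $F_t=(1-O(2^{-T}))H_t$.

The product of the $F_t$ telescopes:

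$$\prod_tF_t(y)=\frac{1-e^{-y}}{2^n(1-e^{-2^{-n}y})}.$$

Since $T2^{-T}\le\epsilon$, the product $H=\prod_tH_t$ satisfies

$$yH(y)=1+O(\epsilon)\qquad\text{on }J=[1/\epsilon,\;\epsilon2^n].\tag{5}$$

*The comparison function.* Let $\kappa=2\pi^2/\log(1/\epsilon)$, which is at most $1$ for small $\epsilon_0$. Put

$$\psi(v)=e^{v-e^v},\qquad\rho(v)=\kappa\sum_{j\in\mathbb Z}\psi(v+j\kappa)-1.$$

The function $\rho$ has period $\kappa$ and mean zero, and one of its Fourier coefficients is $\Gamma(1+2\pi i/\kappa)$. The identity $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh(\pi\omega)$ shows that this coefficient has modulus at least $\sqrt\epsilon$. The positive and negative parts of $\rho$ thus each have mean at least $\sqrt\epsilon/2$. By periodicity, there are $2S$ increasing points $y_i\in J$ at which $\rho(\log y_i)$ alternates in sign and has modulus at least $\sqrt\epsilon/2$, where

$$S\ge\frac{n\log2-2\log(1/\epsilon)}\kappa-1.$$

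Define

$$R(y)=\kappa\sum_{j:\;2^{-n}\le e^{j\kappa}\le1}e^{j\kappa}\exp(-e^{j\kappa}y),$$

which has $K_*\le n\log2/\kappa+1$ summands. The function $yR(y)$ is a partial sum of the series for $1+\rho(\log y)$. For $y\in J$, the omitted indices $j>0$ contribute at most $\int_{\log y}^\infty\psi=e^{-y}$. The other omitted indices contribute at most $2^{1-n}y$. Hence

$$yR(y)=1+\rho(\log y)+O(\epsilon)\qquad\text{on }J.\tag{6}$$

*The model.* Take $bel_0(x)=e^{-x^2}$, $h_t(x)=e^{-x^2}H_t(x^2)$, and transition $\mathcal N(x;x',Q)$. As $Q\to0$, dominated convergence gives $bel_T(x)\to e^{-(T+1)x^2}H(x^2)$. Fix $Q$ so small that the ratio of the two sides is within $1\pm\epsilon$ at all points $\pm\sqrt{y_i}$. Rescaling the state turns this model into one with unit transition variance.

Let $g$ be an approximation with $K$ terms. By (5) and (6), for small $\epsilon_0$ the function

$$g(x)-e^{-(T+1)x^2}R(x^2)$$

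has the sign of $-\rho(\log y_i)$ at both points $\pm\sqrt{y_i}$. Omitting one of the two innermost points leaves $4S-1$ points of alternating sign. Lemma 5 gives $4S-2\le2(K+K_*-1)$, so

$$K\ge2S-K_*\ge\frac{n\log2-4\log(1/\epsilon)}\kappa-3\ge\frac n{3\kappa}-3.$$

The last step uses $n\ge12\log(1/\epsilon)$. The claim follows from $6\pi^2<60$. ∎

## 4 Theoretical Analysis: Higher Dimensions

We say that $g$ is *within factor $C$* of $bel_T$ if $bel_T/C\le g\le C\,bel_T$ everywhere. Both examples below are random walks.

### 4.1 The Update in Natural Parameters

Put $E=(I+P)^{-1}$. Completing the square shows that prediction maps the term with parameters $(P,v,c)$ to

$$\sqrt{\det E}\;\exp\Big(-\tfrac12x^\top(I-E)x+(Ev)\cdot x+c+\tfrac12v^\top Ev\Big).\tag{7}$$

If the likelihood term selected at time $t$ has precision $\Omega_t$, it follows that

$$E_t^{-1}=2I+\Omega_t-E_{t-1}.\tag{8}$$

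### 4.2 Exponential Size in the Plane

**Theorem 3.** *For every $T\ge1$ and $C\ge1$, there is a random walk in $\mathbb R^2$, with at most two terms in each likelihood, for which every signed sum within factor $C$ of $bel_T$ has at least $2^{\lfloor(T-1)/2\rfloor}$ terms.*

*Proof.* We give the terms of each likelihood a common precision. By (8), any sequence with $0\prec E_t\prec I/2$ is realized by positive definite $\Omega_t$. The belief is then a common centered term times $\sum_{(v,c)\in\mathcal S}e^{v\cdot x+c}$, starting from $\mathcal S=\{(0,0)\}$. Two operations act on $\mathcal S$:

- prediction maps $(v,c)$ to $(Ev,\;c+\frac12v^\top Ev)$;
- the likelihood $e^{-x^\top\Omega x/2}(e^{w\cdot x}+e^{-w\cdot x})$ *splits* $(v,c)$ into $(v\pm w,c)$.

A likelihood with one centered term leaves $\mathcal S$ unchanged. For the moment, we also allow singular $E$.

Call $\mathcal S$ *parabolic* if it equals $\{(\xi e,\;c_0-\alpha\xi^2):\xi\in\Xi\}$ for a unit vector $e$, a number $\alpha>0$ and a finite set $\Xi$. We claim that one split and two predictions turn a parabolic set into a parabolic set of twice the size.

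Choose orthonormal coordinates with $e=(1,0)$. Take $0<\kappa<\min(\alpha,1/6)$, put $\theta=\kappa/(2(\alpha-\kappa))$, and choose $L$ with $2\theta L>\operatorname{diam}\Xi$. Split with $w=(0,L)$, so that $v=(\xi,y)$ with $y=\pm L$. Then predict with

$$E=\kappa\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

Since $y^2$ is constant, the new value of $c$ is

$$c_0-\alpha\xi^2+\kappa(\xi^2-\xi y+y^2)=\text{const}-(\alpha-\kappa)\omega^2,\qquad\omega=\xi+\theta y.$$

The $2|\Xi|$ values of $\omega$ are distinct. Put $a=E^{-1}(1,\theta)^\top$, so that $a\cdot Ev=\omega$. A second prediction with $E'=\kappa'aa^\top$ gives the pairs

$$\big(\kappa'\omega a,\;\text{const}-(\alpha-\kappa-\kappa'/2)\omega^2\big).$$

For small $\kappa'>0$, this set is parabolic and $E'\prec I/2$. This proves the claim.

Let $k=\lfloor(T-1)/2\rfloor$. Split at times $T-2k,T-2k+2,\dots,T-2$, and use one centered term at all other times. At time $T$ the set is parabolic with $|\Xi|=2^k$. With its parameters, define

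$$\Phi(r)=\max_{(v,c)\in\mathcal S}(2\alpha r\,e\cdot v+c)-\alpha r^2-c_0+\gamma.$$

This equals $\gamma-\alpha\operatorname{dist}(r,\Xi)^2$. For small $\gamma>0$, it therefore alternates strictly in sign at $2^{k+1}+1$ points. Now replace each singular $E'$ by a nearby positive definite matrix, keeping $\alpha,e,c_0,\gamma$ fixed. The pairs $(v,c)$ change continuously, so these signs persist, and the model is admissible.

Finally, multiply all splitting vectors by a large number $\Lambda$. Each $(v,c)$ becomes $(\Lambda v,\Lambda^2c)$. On the line $x=2\alpha\Lambda re$, let $\Psi(r)$ be the common centered term times $\exp(\Lambda^2(\alpha r^2+c_0-\gamma))$. Then $\Psi$ is the exponential of a quadratic, and

$$\Lambda^{-2}\log(bel_T/\Psi)\to\Phi\qquad(\Lambda\to\infty).$$

For large $\Lambda$, the ratio $bel_T/\Psi$ is alternately below $1/C$ and above $C$ at the chosen points. If $g$ has $K$ terms and is within factor $C$, then $g-\Psi$ alternates there as well. Lemma 5 gives $2^{k+1}\le2K$. ∎

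### 4.3 A Fixed Model in Three Dimensions

**Theorem 4.** *There is a random walk in $\mathbb R^3$ whose likelihoods have period three, with two centered terms when $3\mid t$ and one otherwise, such that the following holds. For every $T\ge1$ and every finite $C\ge1$, each signed sum within factor $C$ of $bel_T$ has at least $2^{\lfloor T/3\rfloor}$ terms.*

*Proof.* We arrange that each term of the belief has the slowest decay along an open set of directions.

*The model.* Let

$$G_\pm=\begin{pmatrix}100&\pm1&0\\\pm1&1&1\\0&1&2\end{pmatrix},\qquad N=\begin{pmatrix}1/100&0&0\\0&2&-6\\0&0&1/1000\end{pmatrix}.$$

The matrices $G_\pm$ are positive definite, with leading minors $100$, $99$ and $98$. The matrix $N$ has distinct positive eigenvalues, so $N=V\Lambda V^{-1}$ with $\Lambda$ positive diagonal. Thus $N=G_1G_2$, where $G_1=VV^\top$ and $G_2=V^{-\top}\Lambda V^{-1}$ are positive definite.

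Let $\beta$ be a large constant, and let $bel_0$ be centered with precision $(\beta-1)I$. The likelihood terms are

$$\exp\big(-\tfrac12x^\top(\beta G^{-1}-2I)x\big).$$

We use $G=G_1$ when $t\equiv1\pmod3$, $G=G_2$ when $t\equiv2\pmod3$, and both $G_+$ and $G_-$ when $3\mid t$. A word $\sigma$ is now a sequence of signs $\sigma_3,\sigma_6,\dots$.

Let $G_t^\sigma$ be the matrix selected at time $t$, let $P_t^\sigma$ be the resulting precision, and put $X_t^\sigma=\beta(I+P_t^\sigma)^{-1}$. By (8),

$$X_0^\sigma=I,\qquad(X_t^\sigma)^{-1}=(G_t^\sigma)^{-1}-\beta^{-2}X_{t-1}^\sigma.\tag{9}$$

Choose $C_0$ so that the four matrices $G$ have eigenvalues in $[2/C_0,C_0/2]$. For large $\beta$, induction in (9) shows that every $X_t^\sigma$ has eigenvalues in $[1/C_0,C_0]$. Consequently,

$$X_t^\sigma-G_t^\sigma=\beta^{-2}X_t^\sigma X_{t-1}^\sigma G_t^\sigma=O(\beta^{-2}).\tag{10}$$

All implied constants, and all requirements on $\beta$, are independent of the horizon and the words.

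*Every word has an orbit.* Fix $\sigma$. We claim that there are nonzero vectors $x_0,\dots,x_T$ with $x_{t-1}=X_t^\sigma x_t$ and

$$x_t^\top(G_{\sigma_t}-G_{-\sigma_t})x_t\ge|x_t|^2/6\qquad\text{for }t=3,6,\dots,3\lfloor T/3\rfloor.\tag{11}$$

By (10), one backward period with sign $s$ applies the matrix $NG_s+O(\beta^{-2})$, and

$$NG_s(1,u,w)^\top=\Big(1+\frac{su}{100},\;\;2s-4u-10w,\;\;\frac{u+2w}{1000}\Big)^\top.$$

Dividing by the first coordinate defines a map $(u,w)\mapsto(u',w')$. On the box $|u|\le1$, $|w|\le1/100$, it has these properties:

- the first coordinate is positive, and $|w'|<1/100$;
- $su'>1$ when $su=1/8$;
- $su'<-1$ when $su=7/8$.

These are strict inequalities on compact sets, so they also hold for the perturbed matrices when $\beta$ is large.

Call a path in the box a *crossing* if it joins the sides $u=-1$ and $u=1$. Every crossing has a subpath that traverses the strip $1/8\le su\le7/8$ without leaving it. By the three properties, the image of this subpath contains a crossing.

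Start with the segment $w=0$ at time $3\lfloor T/3\rfloor$, and repeat this restriction for each period, going backward. A point in the resulting nested subsegments has an orbit that lies in the prescribed strip at each time listed in (11). For $x=(1,u,w)$ in that strip,

$$x^\top(G_s-G_{-s})x=4su\ge1/2\ge|x|^2/6.$$

This proves (11). The orbit extends to time $T$ by inverting the remaining matrices.

*The orbit distinguishes its word.* Let $\tau\ne\sigma$, let $r$ be the last time at which they differ, and put $\Delta_t=X_t^\sigma-X_t^\tau$. For $t>r$, equation (9) gives

$$\Delta_t=\beta^{-2}X_t^\sigma\Delta_{t-1}X_t^\tau,\qquad\text{so}\qquad\|\Delta_{r+j}\|\le2C_0(C_0^2/\beta^2)^j.$$

Define $y_T=x_T$ and $y_{t-1}=X_t^\tau y_t$. Since the matrices are symmetric, iteration yields

$$x_T^\top\Delta_Tx_T=\beta^{-2(T-r)}\,x_r^\top\Delta_ry_r.\tag{12}$$

We also have $x_{t-1}-y_{t-1}=\Delta_tx_t+X_t^\tau(x_t-y_t)$ and $|x_{r+j}|\le C_0^j|x_r|$. Hence

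$$|x_r-y_r|\le2\sum_{j\ge1}(C_0^4/\beta^2)^j\,|x_r|=O(\beta^{-2})|x_r|.$$

Together with (10) and (11), this gives $x_r^\top\Delta_ry_r\ge(1/6-O(\beta^{-2}))|x_r|^2>0$. So the left side of (12) is positive.

Put $z=X_T^\sigma x_T$. For every $\tau\ne\sigma$,

$$z^\top(X_T^\tau)^{-1}z\ge2z\cdot x_T-x_T^\top X_T^\tau x_T>2z\cdot x_T-x_T^\top X_T^\sigma x_T=z^\top(X_T^\sigma)^{-1}z.$$

Since $P=\beta X^{-1}-I$, the open set

$$U_\sigma=\{z:\;z^\top P_T^\sigma z<z^\top P_T^\tau z\text{ for all }\tau\ne\sigma\}$$

is nonempty. In particular, the $2^{\lfloor T/3\rfloor}$ precisions are distinct.

*Every precision must appear.* Let $g=\sum_ia_i\exp(-\frac12x^\top\tilde P_ix+v_i\cdot x)$ be within factor $C$ of $bel_T$. After combining terms, the pairs $(\tilde P_i,v_i)$ are distinct and all $a_i$ are nonzero. For $z\in U_\sigma$,

$$\lim_{\rho\to\infty}-2\rho^{-2}\log g(\rho z)=z^\top P_T^\sigma z.$$

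For almost every $z$, the pairs $(z^\top\tilde P_iz,\;v_i\cdot z)$ are distinct. One summand then dominates along the ray, so the limit equals $z^\top\tilde P_iz$ for some $i$. Thus, for some $i$, the polynomial $z^\top(\tilde P_i-P_T^\sigma)z$ vanishes on a set of positive measure. It follows that $\tilde P_i=P_T^\sigma$. This holds for every $\sigma$, which proves the bound. ∎

Both lower bounds extend to larger dimensions. Add independent Gaussian coordinates to the model, and restrict an approximation to the original subspace.

## 5 Application to the Multiplicative Gaussian Particle Filter

The localization model of Su et al. has a three-dimensional state, additive Gaussian motion noise and mixture likelihoods. The model of Theorem 4 has the same form, with full covariance matrices allowed.

In that model, all precisions remain in a fixed compact set of positive definite matrices. This includes the predicted terms and the joint terms in $(x,x')$. Scale every term to have maximum one, as in max-norm reweighting. The terms and their convex combinations are then bounded by $M=1$, and their integrals are at least a constant $B>0$ independent of $T$.

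With these values, Theorem 2 of Su et al. would give $O(T^2\log T)$ terms for fixed $\epsilon$ and $\delta$. Theorem 4 rules this out for every algorithm that outputs a sum of Gaussians, including sampling, top-$K$ selection and merging. A lower bound on integrals is therefore insufficient for that guarantee on all of $\mathbb R^d$. The obstruction in Theorem 4 lies in the tails, so it does not conflict with their experiments or with guarantees in total variation.

## 6 Conclusions and Future Work

We have bounded the number of Gaussians needed for pointwise relative error under linear-Gaussian dynamics and mixture likelihoods. On the line, with $\epsilon\le\epsilon_0$ and $T\ge12\log(1/\epsilon)$, the worst-case size is $\Theta(mT\log(1/\epsilon))$ when $\epsilon\le1/(mT)$, and $\Theta(mT)$ when $\epsilon$ is fixed. From dimension two onward, the worst case is exponential in $T$. From dimension three onward, this holds for a single fixed model.

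Several questions remain. Between the two scalar regimes, a factor $\log(mT/\epsilon)/\log(1/\epsilon)$ separates Theorems 1 and 2. We have bounded the number of terms stored by Algorithm 1, but not its running time or numerical precision. We also do not know whether a fixed periodic model in the plane can force exponential size.

## References

- D. Alspach and H. Sorenson (1972). Nonlinear Bayesian estimation using Gaussian sum approximations. *IEEE Trans. Automatic Control* 17.
- G. Beylkin and L. Monzón (2010). Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* 28.
- T. Cantelobre, C. Ciliberto, B. Guedj and A. Rudi (2024). Closed-form filtering for non-linear systems. arXiv:2402.09796.
- D. Darrow (2026). Sharp Gaussian approximation on the line. arXiv:2612.31705.
- A. Del Pia and A. Khajavirad (2026). Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595.
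- J.-C. Deville and Y. Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.
- S. Ghosal and A. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
- A. T. Kalai, A. Moitra and G. Valiant (2010). Efficiently learning mixtures of two Gaussians. *STOC*.
- S. Karlin (1968). *Total Positivity*. Stanford University Press.
- U. Lerner and R. Parr (2001). Inference in hybrid networks: theoretical limits and practical algorithms. *UAI*.
- C. Litterer and T. Lyons (2012). High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.* 22.
- Y. Ma, Y. Wu and P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
- A. Runnalls (2007). Kullback–Leibler approach to Gaussian mixture reduction. *IEEE Trans. Aerospace and Electronic Systems* 43.
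- S. Smale (1967). Differentiable dynamical systems. *Bull. Amer. Math. Soc.* 73.
- X. Su, W. S. Lee and Z. Zhang (2020). Multiplicative Gaussian particle filter. *AISTATS*. arXiv:2003.00218.
- A. Wrigley, W. S. Lee and N. Ye (2017). Tensor belief propagation. *ICML*.
- W. Zhang, J. Hu and A. Abate (2009). On the value functions of the discrete-time switched LQR problem. *IEEE Trans. Automatic Control* 54.
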